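# Bayesian and Generalized Fiducial Inference on Singular Level Sets: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian posteriors and generalized fiducial distributions arise by truncating a density to shrinking neighborhoods of a level set of a map $h:\mathbb R^d\to\mathbb R^n$. Liu, Hannig and Murph identified the limit when $h$ is a submersion. We ask when that hypothesis can be dropped, and find that the answer depends on the dimension $k=d-n$ of the level sets. If $d<k^2$, then for an open dense set of smooth maps their formula holds at every level, singular or not. For $k\ge 72$ the same is true whenever $d<2k^2$. This bound is exact: if $d\ge 2k^2$, there is an open set of maps for which the limit collapses to a point mass at some level. The proof rests on a sharp bound for the codimension of non-rational complete intersection singularities.

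## 1. Introduction

Approximate Bayesian computation (ABC) and generalized fiducial inference (GFI; Hannig et al., 2016) both simulate from a model and keep the draws that reproduce the data up to a tolerance $\varepsilon$. Liu, Hannig and Murph (2022), hereafter LHM, described what remains as $\varepsilon\downarrow0$. Their Theorem 1 truncates a continuous density $a$ on an open subset of $\mathbb R^d$ to the set $\{\|h-y\|\le\varepsilon\}$. If $h$ is a $C^2$ submersion and the truncated laws are tight, the limit has density proportional to

$$a(x)\det\big(\nabla h(x)\nabla h(x)^\top\big)^{-1/2}\tag{1}$$

on the manifold $\{h=y\}$. Related results of Hwang (1980), and the convergence rates of De Bortoli and Desolneux (2021), also require nondegeneracy along the level set.

Singular points often cannot be avoided. A proper smooth map $\mathbb R^d\to\mathbb R^n$ with $d>n$ always has them, since otherwise Ehresmann's theorem would make $\mathbb R^d$ the product of $\mathbb R^n$ and a closed manifold of positive dimension. For an individual degenerate map one can use special scalings (Bras, 2022) or resolution of singularities (Watanabe, 2009). The closest work to ours is that of Aizenbud and Avni (2016) over $p$-adic fields and Reiser (2018) over the reals. They proved that a flat polynomial map whose fibers have rational singularities pushes smooth densities forward to continuous ones. These results do not say in which dimensions a typical map has that property.

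Our main result answers this question for all but finitely many pairs $(d,n)$. Put $k=d-n$. For $k\ge72$, formula (1) is valid at every level of a generic smooth map if and only if

$$d<2k^2 .$$

For every $k$, the condition $d<k^2$ is sufficient and the condition $d<2k^2$ is necessary. Thus level sets of dimension about $\sqrt{n/2}$ already make the submersion hypothesis generically unnecessary. We know of no earlier determination of this threshold.

Section 2 recalls the two sampling schemes and gives an example. Section 3 states the results, first for general constraints and then for Bayesian and fiducial inference. Section 4 lists what remains open. All proofs are in the appendices.

## 2. Approximate Inference by Simulation

### 2.1 Data Generating Equation

Let the data be $Y=G(U,\theta)\in\mathbb R^n$. The random component $U$ has a known density $\rho$ on an open set $\Upsilon\subseteq\mathbb R^m$, and $\theta$ lies in an open set $\Theta\subseteq\mathbb R^q$. Suppose that $y$ is observed.

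Given a prior density $\pi$, ABC truncates $\rho(u)\pi(\theta)$ to $\{\|G(u,\theta)-y\|\le\varepsilon\}$. GFI instead lets $\hat\theta(u)$ minimize $\|G(u,\theta)-y\|$, truncates $\rho$ to $\{\|G(u,\hat\theta(u))-y\|\le\varepsilon\}$, and reports $\hat\theta(U)$. Both schemes concentrate near

$$\mathcal G(y)=\{(u,\theta):G(u,\theta)=y\},$$

whose expected dimension is $k=m+q-n$.

### 2.2 An Illustrative Example

Take independent standard Gaussian parameters and random components, and let $y=0$.

If $Y=\theta U$, then $\mathcal G(0)$ is a pair of crossing lines. A neighborhood of the crossing has acceptance probability of order $\varepsilon\log(1/\varepsilon)$, while the remainder contributes $O(\varepsilon)$. The ABC draws therefore collapse to the origin.

If $Y=\theta U_1+U_2^2$, then $\mathcal G(0)$ is a cone. The gradient again vanishes at the origin, but (1) is integrable on the cone and gives the correct limit.

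The first model has $(d,k)=(2,1)$ and the second has $(d,k)=(3,2)$. They lie on opposite sides of the threshold.

## 3. Geometry of Singular Constraints

### 3.1 General Constraints

Let $\mathcal X\subseteq\mathbb R^d$ be open and nonempty, let $h:\mathcal X\to\mathbb R^n$ be continuous, and let $k=d-n\ge1$. Write

$$\mathcal M_y=\{h=y\},\qquad \mathcal M_y^\varepsilon=\{\|h-y\|\le\varepsilon\}.$$

Given $a:\mathcal X\to[0,\infty)$, let $P_{\varepsilon,y}$ be the probability measure with density proportional to $a\,\mathbb I_{\mathcal M_y^\varepsilon}$.

A point is *regular* if $h$ is $C^1$ near it and $\nabla h$ has rank $n$ there. Otherwise it is *singular*. The regular points of $\mathcal M_y$ form a manifold with Riemannian measure $\lambda_y$, and we set

$$\sigma_y=\det(\nabla h\nabla h^\top)^{-1/2}\lambda_y .$$

We call a singular point $x_0$ *mild* if, near $x=0$,

$$h(\varphi(x))-h(x_0)=A(x)p(x),\tag{2}$$

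where $\varphi$ is a smooth local diffeomorphism with $\varphi(0)=x_0$, $A$ is a smooth invertible matrix function, and $p$ is a real polynomial map with the following two properties.

- The complex variety $Z=\{p=0\}$ has an *isolated complete intersection singularity* at $0$. That is, $\nabla p$ has rank $n$ at every other nearby point of $Z$.
- This singularity is *rational*. That is, $Z$ is normal near $0$, and the higher direct images of the structure sheaf of a resolution vanish there.

Rationality is used only through criteria quoted in the appendices. The vertex of the cone in Section 2.2 is mild.

**Assumption 1.** Suppose that

i) every point of $\mathcal M_y$ is regular or mild;

ii) $a$ is continuous, positive at some regular point of $\mathcal M_y$, and integrable on $\mathcal M_y^\varepsilon$ for small $\varepsilon$;

iii) the measures $P_{\varepsilon,y}$, for small $\varepsilon$, are tight.

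**Theorem 1.** *Under Assumption 1, $\int a\,d\sigma_y<\infty$ and*

$$P_{\varepsilon,y}\rightsquigarrow P_{0,y}:=\frac{a\,\sigma_y}{\int a\,d\sigma_y}\qquad(\varepsilon\downarrow0).\tag{3}$$

*Moreover, if $y_\varepsilon\to y$ and the measures $P_{\varepsilon,y_\varepsilon}$ are well defined and tight, they have the same limit.*

**Remark 1.** Without singular points, (3) is Theorem 1 of LHM, with $C^1$ in place of $C^2$. The positivity in ii) is what makes the denominator of (3) nonzero. For polynomial $h$, Theorem 1 is close to the results of Aizenbud and Avni (2016) and Reiser (2018). The main new point is the next theorem, which shows that i) is generically automatic.

### 3.2 Generic Constraints

Give $C^\infty(\mathcal X,\mathbb R^n)$ the Whitney topology.

**Theorem 2.** *Suppose that $d<k^2$, or that $k\ge72$ and $d<2k^2$. Then there is an open dense set $\mathcal H\subseteq C^\infty(\mathcal X,\mathbb R^n)$ such that every singular point of every $h\in\mathcal H$ is mild. Consequently, for $h\in\mathcal H$, the conclusions of Theorem 1 hold at every level $y$ and for every $a$ satisfying ii) and iii) of Assumption 1.*

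*There is also an integer $L=L(d,n)$ such that, for any smooth $h$, we have $h+p\in\mathcal H$ for Lebesgue-almost every polynomial map $p$ of degree at most $L$.*

**Theorem 3.** *Suppose that $d\ge2k^2$. Then there is a nonempty open set of maps $h\in C^\infty(\mathcal X,\mathbb R^n)$, each of which has a point $x_*$ and a neighborhood $V$ of $x_*$ with the following property. Let $y=h(x_*)$, and let $a\ge0$ be continuous with compact support in $V$ and $a(x_*)>0$. Then ii) and iii) of Assumption 1 hold, but*

$$\int a\,d\sigma_y=\infty\qquad\text{and}\qquad P_{\varepsilon,y}\rightsquigarrow\delta_{x_*}.$$

Together these give the exact threshold for all $k\ge72$, and hence for all pairs $(d,n)$ with $d\ge2\cdot71^2$.

**Remark 2.** Sard's theorem makes almost every level of a smooth map regular, but gives no control near the critical levels. Theorem 2 does. If $h\in\mathcal H$, and either $h$ is proper or $a$ has compact support, tightness is automatic. By the last part of Theorem 1, the convergence in (3) is then locally uniform in $y$, and $P_{0,y}$ is weakly continuous in $y$, on the open set of levels where ii) holds.

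Theorem 2 rests on the following algebraic statement. Let $\mathcal J$ be the complex vector space of polynomial maps $\mathbb C^d\to\mathbb C^n$ of degree at most three that vanish at $0$.

**Proposition 1.** *There is an algebraic set $\Sigma\subseteq\mathcal J$ of codimension at least $k^2$, and at least $2k^2$ if $k\ge72$, with the following property. If a polynomial map $p$ defines an isolated complete intersection singularity at $0$, and its cubic Taylor polynomial is not in $\Sigma$, then the singularity is rational.*

**Remark 3.** The Jacobian has rank $n-c$ in codimension $c(k+c)$. At such a point the level set is modeled on $c$ quadrics in $k+c$ variables, and scaling shows that (1) can diverge once $c\ge k$. This accounts for the number $2k^2$. The difficulty is to show that no degeneration with $c<k$ is cheaper. Second derivatives alone cannot show this, because a single quadric of rank two already occurs in codimension about $k^2/2$.

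**Remark 4.** We study a system $p$ through the linear combinations $\xi^\top p$, an idea familiar from Birch (1962). The precise tool is the minimal exponent of Saito (1994), extended to complete intersections by Chen et al. (2024). Codimension counts through ranks of quadratic forms are also used in birational geometry, for example by Eckl and Pukhlikov (2014).

### 3.3 Bayesian and Fiducial Inference

Now let $G$ be smooth, with $d=m+q$ and $k=m+q-n\ge1$. Let $\sigma_y$ be the measure defined above for the map $G$. Assume that every point of $\mathcal G(y)$ is regular or mild.

By Theorem 2, a generic $G$ has this property for every data set $y$ when $n<k(k-1)$. For $k\ge72$ it suffices that $n<k(2k-1)$. Unlike LHM, we impose no rank condition on $\nabla_uG$.

**Proposition 2.** *Suppose that $a=\rho\pi$ satisfies ii) and iii) of Assumption 1. Then the ABC law of $(U,\theta)$ converges weakly to the probability measure proportional to $\rho(u)\pi(\theta)\,\sigma_y(du,d\theta)$.*

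This is Theorem 1 with $h=G$.

**Proposition 3.** *Let $n>q$. Suppose that $\nabla_\theta G$ has full column rank on $\mathcal G(y)$, and that $\hat\theta(u)$ exists, is unique, and is continuous in $u$. Suppose also that $\rho$ is continuous, that $\rho(u)>0$ for some regular point $(u,\theta)\in\mathcal G(y)$, and that the truncated laws of $U$ are tight. Then the law of $(U,\hat\theta(U))$ converges weakly to the probability measure proportional to*

$$\rho(u)\det(\nabla_\theta G^\top\nabla_\theta G)^{1/2}\,\sigma_y(du,d\theta).$$

**Remark 5.** The dimension condition is easily met when there are random effects. In the repeated measures design considered by LHM, $n=IJ$ and $k=I+J+2$, so $n<k(k-1)$ for all $I$ and $J$. Generic nonlinear data generating equations with these dimensions are therefore always covered.

## 4. Concluding Remarks

The submersion hypothesis can be removed for generic constraints in a range of dimensions that we have determined up to finitely many cases. The cases not decided here are $2\le k\le71$ with $k^2\le d<2k^2$. We expect $2k^2$ to be the threshold there too, but our estimates do not prove it.

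Tightness is still assumed, as in LHM. A particular model also need not be generic. For such a model, Theorem 1 applies once its singular points have been checked.

## Appendix A. Proof of Theorem 1

Let $y_\varepsilon\to y$, and let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Call a point $x_0\in\mathcal M_y$ *negligible* if

$$\lim_{r\downarrow0}\,\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-n}\operatorname{vol}\big(\mathcal M^\varepsilon_{y_\varepsilon}\cap B(x_0,r)\big)=0.\tag{A.1}$$

### A.1 From Negligibility to Convergence

**Lemma 1.** *If the singular points of $\mathcal M_y$ are isolated and negligible, the conclusions of Theorem 1 hold under its hypotheses on $a$ and tightness.*

*Proof.* Put $\mu_\varepsilon=\omega_n^{-1}\varepsilon^{-n}\,\mathbb I_{\mathcal M^\varepsilon_{y_\varepsilon}}dx$. Let $g\ge0$ be continuous with compact support.

Suppose first that $g$ is supported near a regular point. Use $h$ and $k$ of the original coordinates as a $C^1$ chart. Then $\mu_\varepsilon(g)$ is the average of the continuous function $z\mapsto\sigma_z(g)$ over $B(y_\varepsilon,\varepsilon)$, so $\mu_\varepsilon(g)\to\sigma_y(g)$. A partition of unity extends this to every $g$ that vanishes near the singular points of $\mathcal M_y$.

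In general, the support of $g$ contains finitely many singular points of $\mathcal M_y$. Cut them out with balls of radius $r$ and let $r\downarrow0$. By (A.1) and monotone convergence, $\mu_\varepsilon(g)\to\sigma_y(g)<\infty$. Thus $a\mu_\varepsilon\to a\sigma_y$ vaguely, and $a\sigma_y\neq0$.

Given $\delta\in(0,1)$, tightness supplies a compactly supported continuous $g$ with $0\le g\le1$ and $\mu_\varepsilon(ag)\ge(1-\delta)\mu_\varepsilon(a)$ for small $\varepsilon$. Hence

$$\sigma_y(a)\le\liminf\mu_\varepsilon(a)\le\limsup\mu_\varepsilon(a)\le\frac{\sigma_y(ag)}{1-\delta}.$$

It follows that $\mu_\varepsilon(a)\to\sigma_y(a)<\infty$. Vague convergence together with convergence of total masses gives weak convergence. ∎

Mild points are isolated among the singular points of their level set. It remains to prove that they are negligible.

### A.2 A Fixed Level

**Lemma 2.** *If $p$ is as in (2), then*

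$$\lim_{r\downarrow0}\ \sup_{\varepsilon>0}\ \varepsilon^{-n}\operatorname{vol}\{\|x\|\le r,\ \|p(x)\|\le\varepsilon\}=0 .$$

*Proof.* Work in a Zariski neighborhood of $0$ in which $\nabla p$ has rank $n$ on $Z\setminus\{0\}$. Blow up the ideal $(p)$. Then resolve over $\mathbb R$, using centers above $0$, so that $(p)$, the maximal ideal of $0$ and the Jacobian all become locally monomial (Hironaka, 1964). Call the resulting map $f$.

For a component $E_i$ of $f^{-1}(Z)$, let $a_i$ and $b_i$ be the orders of $(p)$ and of the Jacobian along $E_i$. One component $E_0$ dominates $Z$, and it has $a_0=1$ and $b_0=n-1$. All the others lie above $0$.

Rational singularities of complete intersections are canonical (Kollár and Mori, 1998, Corollary 5.24). Inversion of adjunction for complete intersections (Mustață, 2001; Ein and Mustață, 2004) then gives

$$b_i\ge na_i\quad\text{for every divisor above the singular point.}$$

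Cover the real points of $f^{-1}(0)$ by finitely many bounded charts. In each chart, with products taken over the components $E_i$, $i\ge1$, that meet it,

$$\|p\circ f\|\asymp|t_0|\prod|t_i|^{a_i},\qquad|\det\nabla f|\asymp|t_0|^{n-1}\prod|t_i|^{b_i},\qquad\|f\|\asymp\prod|t_i|^{m_i}.$$

The factors in $t_0$ are absent if $E_0$ misses the chart.

If $t_0$ is present, integrate over it first. If it is absent, use $\mathbb I\{\|p\|\le\varepsilon\}\le\varepsilon^n\|p\|^{-n}$. In both cases the chart contributes at most

$$C\varepsilon^n\int \mathbb I\Big\{\prod|t_i|^{m_i}\le Cr\Big\}\prod|t_i|^{b_i-na_i}\,dt .$$

The exponents $b_i-na_i$ are nonnegative, so the integral tends to zero with $r$. ∎

A diffeomorphism and an invertible matrix factor change these volumes only by constants. Thus (2) and Lemma 2 give (A.1) when $y_\varepsilon=y$, which proves (3).

### A.3 Moving Levels

Let $\mathcal P$ be the space of real polynomial maps of degree at most some sufficiently large integer. Since the singularity of $p$ is isolated, $\{p+w:w\in\mathcal P\}$ is a versal deformation for contact equivalence (Arnold, Gusein-Zade and Varchenko, 1985, Section 8). Hence, for $y'$ near $y$,

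$$h(\varphi_{y'}(x))-y'=A_{y'}(x)\big(p(x)+w_{y'}(x)\big).\tag{A.2}$$

Here $\varphi_{y'}$, $A_{y'}$ and $w_{y'}\in\mathcal P$ depend smoothly on $y'$, and at $y'=y$ they equal $\varphi$, $A$ and $0$.

The polynomial map $(x,w)\mapsto(p(x)+w(x),w)$ is flat near the origin. In a flat family, having a rational singularity in the fiber is an open condition (Elkik, 1978). A flat morphism of smooth real varieties whose fibers have rational singularities sends smooth compactly supported densities to continuous densities (Reiser, 2018).

Let $\chi(x)$ be a smooth cutoff that equals one near $0$ and has small support. Apply Reiser's theorem to $\chi$ times a cutoff in $w$. It shows that the image of $\chi\,dx$ under $p+w$ has a density $\psi(z,w)$ that is jointly continuous for small $w$. This holds first for almost every small $w$, and then for all small $w$ by continuity.

By Lemma 2, $\psi(0,0)$ is as small as we like if the support of $\chi$ is small enough. Then $\psi$ is also small near $(0,0)$, and (A.2) gives (A.1). ∎

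## Appendix B. Proof of Proposition 1

All spaces in this appendix are complex. The codimension of a set means that of its Zariski closure. Write $T(j)=j(j+1)/2$. We use two standard counts:

- the $M\times M'$ matrices of rank $r$ have codimension $(M-r)(M'-r)$;
- the quadratic forms of nullity $j$ have codimension $T(j)$.

### B.1 Minimal Exponents

Let $F\neq0$ be a polynomial with $F(z)=0$. Its local Bernstein–Sato polynomial $b_z(t)$ is the monic polynomial of least degree such that $b_z(t)F^t\in\mathcal D_z[t]F^{t+1}$, where $\mathcal D_z$ is the ring of algebraic differential operators at $z$. The *minimal exponent* $\alpha_z(F)$ is minus the largest root of $b_z(t)/(t+1)$. It is positive.

We set $\alpha_z(F)=\infty$ unless $F(z)=0$ and $\nabla F(z)=0$, and we set $\alpha_z(0)=0$. For a polynomial map $p$ with $p(0)=0$, define

$$\alpha(p)=\min_{\xi\ne0}\ \alpha_{(0,\xi)}\big(\xi^\top p(x)\big),$$

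where $\xi^\top p(x)$ is regarded as a polynomial in $(x,\xi)$. We use four known facts.

- **(M1)** Restricting $F$ to an affine subspace through $z$ does not increase $\alpha_z$ (Mustață and Popa, 2020, Theorem E).
- **(M2)** In algebraic families, $\alpha_z(F)$ is lower semicontinuous for the Zariski topology (same theorem).
- **(M3)** Adding a quadratic form of rank $r$ in new variables adds $r/2$ to the minimal exponent (Saito, 1994, Theorem 0.8).
- **(M4)** A local complete intersection $\{p=0\}$ of codimension $n$ has a rational singularity at $0$ if and only if $\alpha(p)>n$ (Chen et al., 2024).

By (M2), the minimal exponent of $F$ is at least that of its lowest-weight part, for any nonnegative integer weights whose scaling fixes $z$. Indeed, the scaling gives a family in which all members but the limit are isomorphic to $F$. By (M2) again, the incidence sets in the dimension counts below are constructible.

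Call an element of $\mathcal J$ *bad* if it is the cubic Taylor polynomial of some $p$ with $\alpha(p)\le n$. Let $\Sigma$ be the Zariski closure of the bad elements. By (M4), it suffices to bound the codimension of $\Sigma$.

The next lemma uses the standard Euler-operator argument for homogeneous polynomials.

**Lemma 3.** *Let $F(x,\xi)$ be homogeneous of degree $\mu\ge1$ in $x\in\mathbb C^M$, where $M\ge1$. Let $\xi$ range over an affine open set $\Omega$, possibly a point. If $\alpha_{(0,\xi_0)}(F)\le\gamma<M/\mu$ for some $\xi_0\in\Omega$, then $\alpha_{(x,\xi)}(F)\le\gamma$ for some $x\ne0$ and $\xi\in\Omega$.*

*Proof.* We may assume $F\neq0$. Let $b(t)$ be the least common multiple of $t+1$ and the local Bernstein–Sato polynomials at points with $x\ne0$.

The class of $b(t)F^t$ modulo $\mathcal D[t]F^{t+1}$ is supported on $\{x=0\}$. It is therefore killed by all monomials in $x$ of some degree $\ell$. With $\mathcal E=\sum x_i\partial_{x_i}$, it is then killed by

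$$\sum_{|\nu|=\ell}\frac{\ell!}{\nu!}\,\partial_x^\nu x^\nu=\prod_{i=0}^{\ell-1}(\mathcal E+M+i).$$

Since $\mathcal EF^t=\mu tF^t$, the polynomial $b_{(0,\xi_0)}(t)$ divides $b(t)\prod_i(\mu t+M+i)$. The roots of the last product are at most $-M/\mu$. So $b(t)/(t+1)$ has a root at least $-\gamma$, which proves the lemma. ∎

### B.2 Second-Order Terms

Suppose that $\nabla p(0)$ has rank $n-c$. We call $c$ the *corank*. If $c=0$, then $\alpha(p)=\infty$, so assume $c\ge1$.

Choose linear coordinates $x=(v,w)$, with $w\in\mathbb C^{k+c}$, and linear coordinates in the target, so that the linear part of $p$ is $(v,0)$. Let $Q(w)$ be the quadratic part of the last $c$ components of $p(0,w)$.

Write $\xi=(\eta,\zeta)$ accordingly. The point $(0,\xi)$ is a singular point of $\xi^\top p$ only if $\eta=0$. With weights $3,2,1,0$ on $v,w,\eta,\zeta$, the lowest-weight part of $\xi^\top p$ is $\eta^\top v+\zeta^\top Q(w)$. Hence (M2) and (M3) give

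$$\alpha(p)\ge n-c+\alpha(Q).\tag{B.1}$$

Let $\gamma(k,c)$ be the codimension of $\{Q:\alpha(Q)\le c\}$ among systems of $c$ quadratic forms in $k+c$ variables.

**Lemma 4.** *If $1\le c<k$, then $\gamma(k,c)\ge\binom{k-1}{2}+1$.*

*Proof.* Put

$$\beta(k)=\min_{c\ge1}\{c(k+c)+\gamma(k,c)\}.$$

By (B.1), the condition $\alpha(p)\le n$ confines the linear and quadratic parts of $p$ to a set of codimension at least $\beta(k)$.

Let $c<k$ and $\alpha(Q)\le c$. Since $(k+c)/2>c$, Lemma 3 gives $w_0\ne0$ and $\zeta\ne0$ at which $\zeta^\top Q(w)$ has minimal exponent at most $c$. In particular $Q(w_0)=0$.

Fix $w_0$ and restrict $Q$ to an affine hyperplane through $w_0$ that misses the origin. As $Q$ varies, the restriction ranges over all maps of degree at most two in $k+c-1$ variables. Vanishing at $w_0$ imposes $c$ conditions. By (M1), the bound on the minimal exponent imposes at least $\beta(k-1)$ more. The line through $w_0$ depends on $k+c-1$ parameters, so

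$$\gamma(k,c)\ge\beta(k-1)-(k-1).\tag{B.2}$$

We claim that $\beta(k)\ge T(k)+1$ for $k\ge1$, and argue by induction.

- If $c\ge k$, then $c(k+c)\ge2k^2\ge T(k)+1$.
- If $c=1$, then $\alpha(Q)\le1$ means that $Q$ has rank at most two. The total is $k+1+T(k-1)=T(k)+1$.
- If $2\le c<k$, then (B.2) makes the total at least $2(k+2)+T(k-1)+1-(k-1)>T(k)+1$.

Substituting the claim into (B.2) proves the lemma. ∎

### B.3 Third-Order Terms

Let $\mathcal C(j,e)$ be the space of cubic forms

$$\Gamma(x,\xi)=C(x)+\sum_{l=1}^e\xi_lQ_l(x),\qquad x\in\mathbb C^j,\quad\xi\in\mathbb C^e .$$

These are the cubic forms that vanish to second order along $\{x=0\}$. The space is preserved by all linear coordinate changes that preserve this subspace. The next lemma shows that this class of forms reappears when the quadratic part of a singularity is split off.

**Lemma 5.** *Let $F=f_0(x)+\sum_{l=1}^E\xi_lf_l(x)$, with $x\in\mathbb C^M$. Suppose that all the polynomials $f_l$, including $f_0$, vanish at $0$, and that $\nabla f_0(0)=0$. Let $R$ be the matrix of linear parts of $f_1,\dots,f_E$, and let $r$ be its rank. Let $j'$ be the nullity of the quadratic part of $f_0$ restricted to $\ker R$. Then*

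$$2\alpha_0(F)\ge M+r-j'+2\alpha_0(\Gamma').$$

*Here $\Gamma'$ is the image of the cubic part of $F$ under a linear surjection $\mathcal C(M,E)\to\mathcal C(j',E-r)$ that depends only on the quadratic part of $F$.*

*Proof.* Let $H$ be the Hessian of $f_0$ at $0$. The Hessian of $F$ has kernel

$$K=\{(x,\xi):Rx=0,\ Hx+R^\top\xi=0\}.$$

The projection of $K$ to the $x$-space has dimension $j'$, and $K\cap\{x=0\}$ has dimension $E-r$. Thus the Hessian of $F$ has rank $M+r-j'$, and restriction to $K$ maps $\mathcal C(M,E)$ onto $\mathcal C(j',E-r)$.

Let $\Gamma'$ be the restriction to $K$ of the cubic part of $F$. Give weight two to $K$ and weight three to a complement. The terms of $F$ of weight six are $\Gamma'$ and a nondegenerate quadratic form on the complement. All other terms have larger weight. Now apply (M2) and (M3). ∎

For nonnegative integers $s$ and $e$, put

$$D(s,e)=\binom{s+2}{3}+eT(s).$$

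**Lemma 6.** *Fix a linear part of corank $c$, with $1\le c<k$. If $k-c\ge k/6$, then the bad elements have codimension greater than*

$$D(k-c,c)-\binom k2$$

*among the elements of $\mathcal J$ with that linear part.*

*Proof.* A *state* is a triple $(s,e,\tau)$ of nonnegative integers. Put $j=s+\tau$, and let $\Lambda(s,e,\tau)$ be the codimension of

$$\{\Gamma\in\mathcal C(j,e):2\alpha_0(\Gamma)\le\tau\}.$$

Call the state *active* if $s\ge1$ and $\tau<2(s+e)$.

*Step 1: a recursion.* In an active state, $\tau/2<(j+e)/3$. Apply Lemma 3 to all $j+e$ variables. Each $\Gamma$ in the displayed set then has a singular point $z\ne0$ with $2\alpha_z(\Gamma)\le\tau$. There are two possibilities.

*Move I: $z$ lies in $\{x=0\}$.* The line through $z$ depends on $e-1$ parameters. Make it the $\xi_1$-axis and restrict $\Gamma$ to $\xi_1=1$. Lemma 5 applies with $M=j$, $E=e-1$, $r=0$ and $f_0=Q_1+C$.

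By (M1), $2\alpha_0(\Gamma')\le\tau':=\tau-(j-j')$. The nullity $j'$ imposes $T(j')$ conditions on $Q_1$, and $\Gamma'$ depends surjectively on the other coefficients. With $s'=j'-\tau'$, the new state and the net number of conditions are

$$(s',e')=(s,e-1),\qquad \text{cost}=T(j')-e'.$$

*Move II: $z$ does not lie in $\{x=0\}$.* The line through $z$ depends on $j+e-1$ parameters. Make it the $x_1$-axis and restrict $\Gamma$ to $x_1=1$. Then $C$ becomes an arbitrary polynomial of degree at most three in $j-1$ variables, and the $Q_l$ become arbitrary polynomials of degree at most two.

Singularity at $z$ imposes $j+e$ conditions. Lemma 5 applies with $M=j-1$ and $E=e$, and gives $2\alpha_0(\Gamma')\le\tau':=\tau-(j-1+r-j')$. The rank $r$ imposes $(e-r)(j-1-r)$ conditions, and the nullity imposes $T(j')$ more. Thus

$$(s',e')=(s-1+r,e-r),\qquad\text{cost}=1+(e-r)(j-1-r)+T(j').$$

In both moves,

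$$j'=s'+\tau',\qquad 0\le\tau'\le\tau,\qquad s'+e'=s+e-1.$$

By the surjectivity in Lemma 5, every active state satisfies

$$\Lambda(s,e,\tau)\ge\min_{\text{moves}}\{\text{cost}+\Lambda(s',e',\tau')\}.\tag{B.3}$$

*Step 2: the first move.* Suppose that $p$ has the given linear part and $\alpha_{(0,\xi_0)}(\xi^\top p)\le n$ for some $\xi_0\neq0$. Then $\xi_0^\top\nabla p(0)=0$, so the line through $\xi_0$ depends on $c-1$ parameters.

Make $\xi_0$ a coordinate vector and set that coordinate equal to one. Lemma 5 applies with $M=d$, $E=n-1$ and $r=n-c$. It produces $\Gamma'\in\mathcal C(j',c-1)$ with

$$2\alpha_0(\Gamma')\le j'-(k-c),\qquad j'\le k+c,$$

at a cost of $T(j')-(c-1)$. These are exactly the data of a Move I from the state $(k-c,c,2c)$.

Now iterate (B.3), and use $\Lambda\ge0$ at the first inactive state. The codimension to be estimated is at least the smallest total cost of a chain that starts at $(k-c,c,2c)$, begins with Move I, and stops on becoming inactive.

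*Step 3: a bound for each cost.* We claim that

$$\text{cost}\ge D(s,e)-D(s',e')-(s'+e')+T(\tau'),\tag{B.4}$$

with strict inequality for Move I. We use $T(j')\ge T(s')+T(\tau')$ and

$$D(s+1,e-1)-D(s,e)=e(s+1)\ge0.\tag{B.5}$$

For Move I, $D$ decreases by $T(s)$, and the cost is at least $T(s)+T(\tau')-e'$. Since $s'\ge1$, (B.4) holds strictly.

For Move II with $r=0$, $D$ decreases by $T(s)+es$. Since $j\ge s$, the cost is at least

$$1+e(s-1)+T(s-1)+T(\tau')=T(s)+es-(s+e-1)+T(\tau').$$

For Move II with $r\ge1$, we have $s'\ge s$. By (B.5), $D(s',e')\ge D(s,e-1)$, so $D$ decreases by at most $T(s)$. The cost is at least $T(s)+T(\tau')$. This proves (B.4).

*Step 4: summation.* Let the chain end at $(s_*,e_*,\tau_*)$, and put $b=s_*+e_*$. The chain has $k-b$ moves, and $\tau$ never increases. Summing (B.4) shows that its total cost exceeds

$$D(k-c,c)-\binom k2+\big[(k-b)T(\tau_*)-D(s_*,e_*)\big].$$

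It remains to show that the bracket is nonnegative. If $s_*=0$, then $D(s_*,e_*)=0$. Otherwise $2b\le\tau_*\le2c$, so $1\le b\le c<k$. By the hypothesis $k-c\ge k/6$ and by (B.5),

$$(k-b)T(\tau_*)\ge\frac k6\,b(2b+1)\ge\frac{b(b+1)(b+2)}6=D(b,0)\ge D(s_*,e_*).\qquad∎$$

### B.4 Completion of the Count

Corank $c$ has codimension $c(k+c)$, which is at least $2k^2$ if $c\ge k$. Let $1\le c<k$ and $s=k-c$. By (B.1) and Lemmas 4 and 6, the bad elements of corank $c$ have codimension at least $c(k+c)+\Delta$, where

$$\Delta\ge\binom{k-1}2+1\ \text{ always},\qquad\Delta>D(s,c)-\binom k2\ \text{ if }s\ge k/6 .$$

*The bound $2k^2$ for $k\ge72$.* Since $2k^2-c(k+c)=s(3k-s)$, we need $\Delta\ge s(3k-s)$. If $s\le k/6$, then

$$s(3k-s)\le\frac{17k^2}{36}\le\frac{k^2-3k}{2}\le\Delta .$$

If $s\ge k/6$, use $D(s,c)=kT(s)-(s^3-s)/3$ to obtain

$$\frac{\Delta-s(3k-s)}{s}\ge s\Big(\frac k2-\frac s3\Big)+s-\frac{5k}2-\frac{k^2}{2s}.$$

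The first term on the right is concave in $s$, and its minimum on $[k/6,k]$ is $2k^2/27$. The right side is therefore at least

$$\frac{2k^2}{27}+\frac k6-\frac{5k}2-3k=\frac{2k(k-72)}{27}\ge0 .$$

*The bound $k^2$ for all $k$.* If $c\ge k/2$, then

$$c(k+c)+\Delta\ge\frac{3k^2}4+\frac{k^2-3k+4}2=k^2+\frac{(k-3)^2-1}{4}>k^2-1 .$$

If $c<k/2$, then $s\ge2$ and Lemma 6 applies. Expanding with $k=s+c$ gives

$$6\Big[c(k+c)+D(s,c)-\binom k2-(k^2-1)\Big]=s^3-6s^2+5s+6+3c(s^2-3s+1)+3c^2 .$$

The right side increases with $c\ge1$. At $c=1$ it equals $(s-3)(s-2)(s+2)$, which is nonnegative for integers $s\ge2$. In both cases the codimension exceeds $k^2-1$, so it is at least $k^2$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

A smooth germ $h-h(x_0)$ at $x_0$ has *finite singularity type* if the ideal generated by its components and the $n\times n$ minors of its Jacobian contains a power of the maximal ideal. We use two classical facts (Mather, 1968; Gibson et al., 1976, Chapter III; Wall, 1981).

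1. A germ of finite singularity type satisfies (2), with $p$ any Taylor polynomial of sufficiently high degree. If $x_0$ is singular, this $p$ defines an isolated complete intersection singularity over $\mathbb C$.
2. The $L$-jets of germs not of finite singularity type lie in a closed semialgebraic set whose codimension tends to infinity with $L$.

Choose $L\ge3$ so that the set in the second fact has codimension greater than $d$. Enlarge it by all real $L$-jets whose cubic truncation lies in $\Sigma$, and call the result $W$. By Proposition 1 and the hypothesis on $d$, the set $W$ is closed and semialgebraic, and has codimension greater than $d$.

Let $\mathcal H$ consist of the maps whose $L$-jet, with constant term removed, avoids $W$ at every point. It is open because $W$ is closed. It is dense by Thom's transversality theorem, applied to the strata of $W$. By the first fact and Proposition 1, every singular point of a map in $\mathcal H$ is mild.

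Finally, fix a smooth $h$. The map sending $(x,p)$ to the $L$-jet of $h+p$ at $x$, with constant term removed, is a submersion. The preimage of $W$ is thus a finite union of submanifolds of codimension greater than $d$. Its projection to the space of polynomials $p$ has measure zero. ∎

### C.2 Proof of Theorem 3

For $w=(w_0,\dots,w_{2k-1})\in\mathbb R^{2k}$, define

$$Q(w)=\sum_{i=0}^{2k-1}w_i^2A_i,\qquad A_i=(-1)^i\binom{2k-1}{i}(1,i,\dots,i^{k-1})^\top .$$

Any $k$ of the vectors $A_i$ are linearly independent, by the Vandermonde determinant. They sum to zero, since a finite difference of order $2k-1$ kills polynomials of degree at most $k-1$. Thus $Q(1,\dots,1)=0$, and every nonzero real zero of $Q$ has more than $k$ nonzero coordinates. Consequently,

$$Q\text{ has a nonzero real zero, and }\nabla Q\text{ has rank }k\text{ at every such zero.}\tag{C.1}$$

Property (C.1) persists under small perturbations of the quadratic forms.

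The linear map $w\mapsto\nabla Q(w)$ is injective, and takes values in the space of $k\times2k$ matrices. Since $n-k=d-2k\ge2k^2-2k$, there is a linear map $B$ from $\mathbb R^{n-k}$ onto a complement of its image. Translate so that $0\in\mathcal X$, and set

$$h_0(v,w)=\big(v,\ Q(w)+B(v)w\big).$$

Let $h=(h',h'')$ be a smooth map that is $C^2$-close to $h_0$ on a closed ball about $0$. Such maps form a nonempty open set. The rank of $\nabla h$ is $n-k$ exactly where the Schur complement

$$S_h=\nabla_wh''-\nabla_vh''(\nabla_vh')^{-1}\nabla_wh'$$

vanishes. The map $S_{h_0}(v,w)=\nabla Q(w)+B(v)$ is linear and surjective, so $S_h$ has a zero $x_*=(v_*,w_*)$ near $0$. Put $y=(y',y'')=h(x_*)$.

Use $h'-y'$ and $w-w_*$ as local coordinates, and again call the latter $w$. On $\{h'=y'\}$ the remaining constraint $h''-y''$ becomes

$$\phi(w)=\tilde Q(w)+O(\|w\|^3),$$

where $\tilde Q$ is close to $Q$ and so satisfies (C.1). Up to a smooth positive factor, $\sigma_y$ is the corresponding measure for $\phi$ at level zero.

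As $r\downarrow0$, the maps $\phi_r(w)=r^{-2}\phi(rw)$ converge to $\tilde Q$ in $C^1$ on compact sets. By (C.1), $x_*$ is the only singular point of $\mathcal M_y$ in some neighborhood $V$.

The mass of the shell $r<\|w\|<2r$ for $\phi$ is $r^{2k}r^{-2k}$ times the mass of the shell $1<\|w\|<2$ for $\phi_r$. By (C.1), this is bounded below as $r\downarrow0$. Summing over dyadic shells shows that every neighborhood of $x_*$ has infinite $\sigma_y$-measure.

Let $a$ be as in the theorem. Then ii) and iii) hold, and $\int a\,d\sigma_y=\infty$. The convergence near regular points, shown in the proof of Lemma 1, now gives

$$\varepsilon^{-n}\int_{\mathcal M_y^\varepsilon}a\,dx\to\infty .$$

It also shows that the part of this integral outside any neighborhood of $x_*$ is $O(\varepsilon^n)$. Hence $P_{\varepsilon,y}\rightsquigarrow\delta_{x_*}$. ∎

## Appendix D. Proof of Proposition 3

By uniqueness of the minimizer, $\mathcal G(y)$ lies in the graph of $\hat\theta$. Fix $(u_0,\theta_0)\in\mathcal G(y)$. The continuous function $\hat\theta$ solves $\nabla_\theta G^\top(G-y)=0$. The $\theta$-derivative of this equation at $(u_0,\theta_0)$ is the invertible matrix $\nabla_\theta G^\top\nabla_\theta G$, so $\hat\theta$ is smooth near $u_0$.

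Following LHM, choose a smooth matrix $N(u)$ whose columns form an orthonormal basis of the orthogonal complement of the range of $\nabla_\theta G(u,\hat\theta(u))$. Put

$$h(u)=N(u)^\top\big(G(u,\hat\theta(u))-y\big)\in\mathbb R^{n-q}.$$

The residual $G(u,\hat\theta(u))-y$ equals $N(u)h(u)$, so the fiducial truncation set is locally $\{\|h\|\le\varepsilon\}$. Taylor's formula gives

$$G(u,\theta)-y=A(u,\theta)\begin{pmatrix}\theta-\hat\theta(u)\\ h(u)\end{pmatrix}.\tag{D.1}$$

Here $A$ is smooth and equals $(\nabla_\theta G:N)$ on $\mathcal G(y)$, where

$$|\det A|=\det(\nabla_\theta G^\top\nabla_\theta G)^{1/2}>0 .$$

The map $(u,\theta)\mapsto(u,\theta-\hat\theta(u))$ preserves Lebesgue measure. Hence (D.1) has three consequences.

1. The map $h$ is regular at $u_0$ if and only if $G$ is regular at $(u_0,\theta_0)$.
2. The set $\{\|h\|\le\varepsilon,\ \|\theta-\hat\theta\|\le\varepsilon\}$ lies locally in $\{\|G-y\|\le C\varepsilon\}$. So (A.1) for $G$ implies (A.1) for $h$, with exponent $n-q$.
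3. The measure $\sigma_0$ of $h$, lifted to the graph of $\hat\theta$, equals $|\det A|\,\sigma_y$.

The proof of Lemma 1 uses $h$ only locally, and otherwise uses only the globally defined function $\|h\|$. It therefore gives the weak limit of the law of $U$. Applying the continuous map $u\mapsto(u,\hat\theta(u))$ and the third consequence gives the stated formula. ∎
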